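# The Limit of Selection: A Tight Evaluation Bound for Gaussian Mutation on the High-Dimensional Noisy Sphere

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bandit-based elitism, racing and large populations are all meant to save evaluations when fitness is noisy. We determine how much they can save on the $d$-dimensional sphere with additive Gaussian noise of variance $\sigma^2$. We consider every algorithm that creates individuals by isotropic Gaussian mutation and bases its decisions on observed fitness values and genealogy, but not on genotypes. Let $d$ be large, $\epsilon\le1/3$ and $\max\{1,\sigma\}/\epsilon\le e^{d/200}$. We prove that the best such algorithm needs $\Theta(d\ln(1/\epsilon)+\sigma^2d^3/\epsilon^2)$ evaluations to bring the fitness from $1$ to $\epsilon$. A $(1,2)$ evolution strategy with scheduled step sizes and resampling attains this order, so no selection method improves on it by more than a constant factor. With recombination, $O(d\ln(1/\epsilon)+\sigma d^{3/2}/\epsilon)$ evaluations suffice on the same problem, which replaces the cost of noise by its square root. The lower bound comes from a balance of Fisher information on the family tree.

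**Keywords:** Evolutionary Algorithm, Stochastic Fitness, Lower Bounds, Recombination

## 1 INTRODUCTION

An Evolutionary Algorithm (EA) with a noisy fitness function must decide where to spend its evaluations. Lecarpentier, Templier, Rachelson and Wilson [16] treat this decision as a bandit problem. Their method, LUCIE, evaluates the individuals whose elite status is least certain and keeps their samples across generations. They apply it to neuroevolution with Gaussian mutation, without recombination or a surrogate model, and propose larger networks as a next step.

How far can better evaluation and selection take such an algorithm as the dimension grows? Bandit lower bounds do not answer this, because an EA need not identify its elites correctly. It may accumulate many unreliable decisions in a large population. It may also use each evaluation as evidence about all relatives of the evaluated individual, or judge a parent by testing its progeny.

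We answer the question for the sphere with additive Gaussian noise, allowing all of these strategies. The only restrictions are that variation is isotropic Gaussian mutation and that the algorithm does not inspect genotypes. For large $d$, $\epsilon\le1/3$ and $\max\{1,\sigma\}/\epsilon\le e^{d/200}$, the number of evaluations needed to go from fitness $1$ to fitness $\epsilon$ is as follows.

| Operators | Evaluations |
|---|---|
| Gaussian mutation, best possible selection | $\Theta\big(d\ln(1/\epsilon)+\sigma^2d^3/\epsilon^2\big)$ |
| Gaussian mutation, tournaments, averaging | $O\big(d\ln(1/\epsilon)+\sigma d^{3/2}/\epsilon\big)$ |

The main contribution is the lower bound in the first row. It holds for unlimited population size, any step-size rule and any adaptive allocation of evaluations. It bounds the time until a good individual is first *created*, whether or not the algorithm recognizes it.

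Section 2 reviews earlier work. Section 3 defines the class of algorithms and a simple reference algorithm. Section 4 states the results and explains the argument, and Section 5 concludes. The proofs are in the Appendix.

## 2 BACKGROUND & RELATED WORK

### 2.1 Stochastic objective functions

We minimize $f:\mathbb R^d\to\mathbb R$ under posterior noise. Evaluating $x$ returns $f(x)+\sigma Z$, where $\sigma>0$ and $Z$ is a fresh standard Gaussian variable. The *sphere problem* has $f(x)=|x|^2$ and a starting point with $f(x_0)=1$.

For upper bounds we also use the class $\mathcal F_\kappa$, $\kappa\ge1$. It contains the problems with $\min f=0$, $f(x_0)\le1$, a $2\kappa$-Lipschitz gradient, and $|\nabla f|^2\ge4f$. After rescaling, it includes all smooth strongly convex functions with condition number at most $\kappa$. The sphere belongs to every $\mathcal F_\kappa$.

### 2.2 EAs for stochastic problems

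**Resampling and populations.** The choice between more samples and more individuals goes back to Fitzpatrick and Grefenstette [6]. Arnold and Beyer [1, 2] analyze it for particular evolution strategies on the noisy sphere, using progress-rate approximations. Calculations of that kind suggest the orders of our upper bounds, but they do not constrain other strategies. Allocation rules include races [10], LUCIE [16], and recent proposals that favor either reliable rankings [9] or cheap generations [22].

**Recombination.** Its benefit under noise appears in progress-rate theory [1], in approximate models of genetic algorithms [19], and in comparisons of particular algorithms on OneMax [7]. Hellwig and Beyer [11] report error of order $1/T$ after $T$ evaluations for a recombinative strategy with a growing population. Our separation is from an entire class of algorithms.

**Lower bounds.** Jägersküpper [12] proves bounds linear in $d$ for isotropic sampling without noise. The closest result with noise is due to Astete-Morales, Cauwet and Teytaud [3]. They show that a family of evolution strategies without large mutations cannot beat the rate $T^{-1/2}$. Their result concerns the exponent of $T$. Ours gives the dependence on dimension and restricts neither mutation sizes nor the selection rule.

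### 2.3 Bandits and derivative-free optimization

LUCIE builds on LUCB [14], which identifies the best arms of a fixed set. In a family tree, the set of arms grows adaptively and their values are dependent.

For unrestricted algorithms on smooth strongly convex functions with constant noise level, Shamir [20] shows that the optimal error is $\Theta(\sqrt{d^2/T})$. Jamieson, Nowak and Recht [13] reach $\sqrt{d^3/T}$, up to logarithms, by line searches based on comparisons. Our lower bound shows that mutation and selection cannot avoid the extra factor $d$ in the budget.

## 3 MUTATION–SELECTION ALGORITHMS

### 3.1 The class

A *mutation–selection algorithm* starts from an individual $x_0$. At step $n=1,2,\dots$ it chooses a parent index $\pi_n\in\{0,\dots,n-1\}$ and a variance $t_n\ge0$. These choices are arbitrary measurable functions of $Y_1,\dots,Y_{n-1}$ and a private random seed. The new individual and its evaluation are

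$$x_n=x_{\pi_n}+\sqrt{t_n}\,g_n,\qquad Y_n=f(x_n)+\sigma Z_n,$$

where $g_n\sim\mathcal N(0,I_d)$ is fresh and is not shown to the algorithm. Choosing $t_n=0$ re-evaluates an individual. The runtime is

$$T_\epsilon=\min\{n: f(x_n)\le\epsilon\}.$$

This is a Gaussian counterpart of the unary unbiased model of Lehre and Witt [17]. The algorithm may know $d$, $\sigma$, $\epsilon$, and that it faces the sphere problem.

The class covers plus, comma and tournament selection, simulated annealing, racing and LUCIE, when the initial population consists of mutants of $x_0$. It also covers success-based step-size rules and self-adaptation of a scalar step size. It excludes recombination, covariance adaptation and surrogates fitted to genotypes.

### 3.2 A reference algorithm

Our upper bounds use the following strategy. The step size $\delta$, the resampling number $m$, the number of tournaments $\rho$ and the number of generations $N$ may depend on the stage. They are fixed in advance from $d$, $\sigma$ and $\kappa$.

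**Algorithm 1: Staged tournaments**

```
x ← x_0
for η = 1/2, 1/4, ..., 2^(−⌈log2(1/ε)⌉) do
    repeat N times
        for i = 1, ..., ρ do
            create two independent mutants x + δg and x + δg'
            evaluate each of them m times
            let x + δh_i be the one with the smaller average
        end
        x ← x + δ(h_1 + ... + h_ρ)/ρ
    end
end
return x
```

For $\rho=1$ this is a $(1,2)$ evolution strategy with resampling, and hence a mutation–selection algorithm. For $\rho>1$ it uses intermediate recombination.

## 4 THEORETICAL ANALYSIS

Theorem 4.1 bounds the success probability of every mutation–selection algorithm. Theorem 4.2 gives the matching upper bound, and Theorem 4.4 gives the speed-up from recombination. The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

### 4.1 A lower bound for all selection methods

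**Theorem 4.1 (Limit of selection).** *Let $d\ge600$, $\sigma>0$ and $0<\epsilon\le1/3$. On the sphere problem, every mutation–selection algorithm satisfies, for every integer $T\ge1$,*

$$\mathbb P(T_\epsilon\le T)\le T\left(\frac{C\epsilon^2}{\sigma^2d^3}\max\Big\{1,\frac\sigma\epsilon\Big\}^{840/d}+\epsilon^{d/64}\right)\tag{1}$$

*and*

$$\mathbb P(T_\epsilon\le T)\le2^T\epsilon^{(d-2)/2}.\tag{2}$$

The order $d^3$ has a simple explanation. At fitness $\epsilon$, a mutation of variance $t$ causes a systematic loss $td$ and a random change of about $\sqrt{t\epsilon}$. Useful mutations therefore have $t\lesssim\epsilon/d^2$ and gain about $\epsilon/d$. Detecting such a gain takes about $\sigma^2d^2/\epsilon^2$ evaluations, and about $d$ gains are needed to halve the fitness.

This explanation assumes that each gain is paid for separately. In fact, one evaluation carries information about every mutation in the ancestry of the evaluated individual. The proof accounts for this sharing in three steps.

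**Selection is a drift.** View each mutation as a Brownian path, and condition on all observations. The fitness $R$ along any lineage then has drift $d+4RS$. Here $S$ is the derivative of the log-likelihood of the observations made on the descendants of the current point. Sustained progress requires $|S|\gtrsim d/R$.

**Information is lost along mutations.** Each evaluation supplies Fisher information $1/\sigma^2$. This information adds up at branch points. As it passes toward the root, it dissipates at a rate of about $RH^2$, where $H$ is the curvature of the same log-likelihood.

**A large drift forces a large loss.** We prove $\mathbb ES^4\le144\,\mathbb EH^2$ for every adaptive allocation. Up to a slowly varying weight, the integral of $RS^4$ over the whole tree therefore has mean $O(T/\sigma^2)$. Halving the fitness near $\epsilon$, other than by exponentially unlikely luck, requires this integral to be $\Omega(d^3/\epsilon^2)$.

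### 4.2 Tightness and recombination

From now on we work in the regime

$$0<\epsilon\le1/3,\qquad \max\{1,\sigma\}/\epsilon\le e^{d/200}.\tag{3}$$

A condition of this kind is natural for hitting times, since lucky mutations affect the exponent of $\epsilon$ in fixed dimension [4].

**Theorem 4.2 (Upper bound).** *Fix $\kappa\ge1$, assume (3), and let $1\le\rho\le\sqrt d$ be an integer. With suitable parameters, on every problem in $\mathcal F_\kappa$, Algorithm 1 returns a point with $f\le\epsilon$ with probability $1-o(1)$ as $d\to\infty$. It uses*

$$O\left(d\ln\frac1\epsilon+\frac{\sigma^2d^3}{\rho^2\epsilon^2}\right)$$

*evaluations, where the constant depends only on $\kappa$.*

**Corollary 4.3 (Optimal cost).** *Assume (3) and let $d$ be sufficiently large. On the sphere problem, the smallest $T$ for which some mutation–selection algorithm has $\mathbb P(T_\epsilon\le T)\ge1/2$ is*

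$$\Theta\left(d\ln\frac1\epsilon+\frac{\sigma^2d^3}{\epsilon^2}\right).$$

*For fixed $\kappa$, the same order holds in the worst case over $\mathcal F_\kappa$.*

Taking $\rho=\lfloor\sqrt d\rfloor$ in Theorem 4.2 removes a factor $d$ from the noise term on the whole class. On the sphere, recombination gains more.

**Theorem 4.4 (Quadratic speed-up).** *Assume (3). With suitable parameters, on the sphere problem, Algorithm 1 returns a point with $f\le\epsilon$ with probability $1-o(1)$ as $d\to\infty$. It uses*

$$O\left(d\ln\frac1\epsilon+\frac{\sigma d^{3/2}}{\epsilon}\right)$$

*evaluations.*

The Gaussian form of the mutation matters in Theorem 4.1. If isotropic steps have exactly prescribed length $\ell$, the fitness of the children of $x$ has variance $4\ell^2f(x)/d$. For very large $\ell$, this variance reveals $f(x)$ at a cost independent of $\sigma$. The theorem shows that, under (3), such progeny testing gains at most a constant factor with Gaussian steps of any size.

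## 5 CONCLUSION

On the high-dimensional noisy sphere, within regime (3), scheduled resampling is optimal up to a constant among all mutation–selection algorithms. Methods such as LUCIE can still improve constants and reduce the need for tuning. A better dependence on dimension or noise requires leaving this class, and averaging tournament winners is enough to obtain one.

The results are asymptotic, and our constants are large. The sharp constant remains open. So do the corresponding lower bounds for fitness-proportional noise and for individual functions other than the sphere.

## APPENDIX A: PROOF OF THEOREM 4.1

Besides standard stochastic calculus, we use three classical ideas: log-concavity of Gamma and Poisson transforms [5, 15], the energy inequality for increasing processes [8], and dissipation of Fisher information under diffusion [18]. We prove the versions we need.

### A.1 Setting

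Fix $T$. By conditioning on the seed, we may assume that the algorithm is deterministic. We may also assume that all $t_n$ are bounded by a constant $t_{\max}$. Indeed, capping them changes the run with probability tending to zero as $t_{\max}\to\infty$, and our final bounds do not involve $t_{\max}$.

Rescale space by $\sigma^{-1/2}$. The noise variance becomes $1$, the initial fitness $r_0=1/\sigma$, and the target $\bar\epsilon=\epsilon/\sigma$.

**Mutations as paths.** Let $B_1,\dots,B_T$ be independent Brownian motions in $\mathbb R^d$. For $0\le s\le t_n$ put

$$X_{n,s}=x_{\pi_n}+B_n(s),\qquad R_{n,s}=|X_{n,s}|^2,\qquad x_n=X_{n,t_n},\qquad r_n=|x_n|^2.$$

Define $P_t\Lambda(|x|^2)=\mathbb E\Lambda(|x+\sqrt t g|^2)$. This semigroup has generator $\mathcal L=2r\partial_r^2+d\,\partial_r$.

For $k=(d-2)/2$, the function $|x|^{-2k}$ is superharmonic. Given the past, the mean of $R_{n,s}^{-k}$ is therefore at most $r_{\pi_n}^{-k}\le\sum_{m<n}r_m^{-k}$. By induction,

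$$\mathbb E\sum_{m\le n}r_m^{-k}\le2^nr_0^{-k}.\tag{4}$$

Markov's inequality now gives (2).

**Evaluations as paths.** Let $Z$ be an independent real Brownian motion, and put

$$y_n(u)=ur_n+Z(n-1+u)-Z(n-1),\qquad 0\le u\le1.$$

The algorithm uses only $Y_n=y_n(1)$. By time $\tau\in[0,T]$, evaluation $n$ has run for $u_n=\min\{1,(\tau-n+1)^+\}$. Its likelihood is

$$\phi_n^\tau(r)=\exp\big(y_n(u_n)r-u_nr^2/2\big).$$

For fixed $B_1,\dots,B_T$, the observations up to $\tau$ have density $\prod_n\phi_n^\tau(r_n)$ with respect to Wiener measure. This follows by applying the Cameron–Martin formula on successive unit intervals. Bayes' rule then gives the following fact.

> **(B)** Given the observations up to $\tau$, the tree built so far is fixed, and the mutation paths have their prior law reweighted by $\prod_n\phi_n^\tau(r_n)$.

**Likelihoods of subtrees.** Starting from the leaves, define

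$$\Lambda_n^\tau=\phi_n^\tau\prod_{j:\pi_j=n}P_{t_j}\Lambda_j^\tau,\qquad \Lambda_{n,s}^\tau=P_{t_n-s}\Lambda_n^\tau.$$

Each of these functions is either identically $1$, or a positive Schwartz function of $x$ when evaluated at $|x|^2$. Set

$$S_{n,s}(\tau)=(\ln\Lambda_{n,s}^\tau)'(R_{n,s}),\qquad H_{n,s}(\tau)=-(\ln\Lambda_{n,s}^\tau)''(R_{n,s}).$$

When $\tau$ is omitted, it equals $T$. For a quantity $V$ defined along the edges of the tree, write

$$\mathcal I[V]=\mathbb E\sum_{n=1}^T\int_0^{t_n}V_{n,s}\,ds.$$

### A.2 The fourth-moment inequality

**Lemma A.1.** *Always $H_{n,s}(\tau)\ge0$.*

*Proof.* Each $\phi_n^\tau$ is log-concave, and products preserve log-concavity. It remains to show that $P_t$ preserves it for $t>0$.

A noncentral chi-square law is a Poisson mixture of Gamma laws. With $z=r/(2t)$ and $h(v)=e^{-v}\Lambda(2tv)$, this gives

$$P_t\Lambda(r)=e^{-z}F(z),\qquad F(z)=\sum_{k\ge0}a_k\frac{z^k}{k!},\qquad a_k=\frac{\int_0^\infty v^{k+d/2-1}h(v)\,dv}{\Gamma(k+d/2)}.$$

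By integration by parts, $a_k/a_{k+1}$ is the mean of $-h'/h$ under the density proportional to $v^{k+d/2}h(v)$. The function $-h'/h$ is nondecreasing, and these densities increase stochastically with $k$. Hence $a_{k+1}/a_k$ is nonincreasing in $k$.

Next, $F'(z)/F(z)$ is the mean of $a_{k+1}/a_k$ under weights proportional to $a_kz^k/k!$. These laws increase stochastically with $z$. So $F'/F$ is nonincreasing, and $P_t\Lambda$ is log-concave. ∎

Fix $n$ and $\theta\in[0,1]$. Put $s=\theta t_n$ and drop the subscripts $n,s$. For $\tau\in[n-1,T]$, let $\mathcal G_\tau$ be generated by $B_1,\dots,B_{n-1}$, by $B_n$ up to time $s$, and by the observations up to time $\tau$. Both $t_n$ and $R$ are $\mathcal G_{n-1}$-measurable.

**Lemma A.2.** *The processes $S(\tau)$ and $S(\tau)^2-H(\tau)$ are $\mathcal G_\tau$-martingales starting at zero, and $S(\tau)$ is continuous. The variables $R$, $1/R$, $S(\tau)$ and $H(\tau)$ have moments of order $20$ that are bounded uniformly in $\theta$ and $\tau$.*

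*Proof.* Let $D_n$ consist of $n$ and its descendants. For $m\in D_n$, write $x_m=X_{n,s}+W_m$. Put $e=X_{n,s}/\sqrt R$ and

$$q_m(r)=|\sqrt r\,e+W_m|^2,\qquad \ell(r)=\sum_{m\in D_n}\ln\phi_m^\tau(q_m(r)).$$

With the observations held fixed, $\Lambda_{n,s}^\tau(r)$ is the prior mean of $e^{\ell(r)}$ over the $W_m$. In (B), the factors with index outside $D_n$ do not involve the increments that form the $W_m$. Differentiating twice under the prior mean therefore gives

$$S(\tau)=\mathbb E[\ell'(R)\mid\mathcal G_\tau],\qquad S(\tau)^2-H(\tau)=\mathbb E[\ell''(R)+\ell'(R)^2\mid\mathcal G_\tau].\tag{5}$$

Define step processes $\alpha$ and $\beta$ as follows. On $(m-1,m]$ with $m\in D_n$, let

$$\alpha=q_m'(R)=1+\frac{e\cdot W_m}{\sqrt R},\qquad \beta=q_m''(R)=-\frac{e\cdot W_m}{2R^{3/2}}.$$

Elsewhere let both be zero. Since $q_m(R)=r_m$,

$$\ell'(R)=\int_0^\tau\alpha\,dZ,\qquad \ell''(R)=\int_0^\tau\beta\,dZ-\int_0^\tau\alpha^2\,du.$$

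The processes $\alpha,\beta$ are predictable for the filtration generated by all the $B_j$ and by $Z$ up to $\tau$. Since $t_j\le t_{\max}$, the variables $R$ and $|W_m|$ have bounded moments of all orders. By (4) and the sentence before it, $1/R$ has bounded moments up to order $299$. The Hölder and Burkholder inequalities, together with (5), give the stated moment bounds.

Thus $\ell'(R)$ and $\ell''(R)+\ell'(R)^2$ are martingales in this larger filtration. Their projections (5) are $\mathcal G_\tau$-martingales.

Continuity follows by dominated convergence in the prior means of $e^\ell$ and $\ell'e^\ell$. Only one factor $\phi_m^\tau$ varies at a time. It is uniformly bounded when $u_m$ stays away from zero. Near $u_m=0$ it is at most $e^{|y_m(u_m)|q_m}$, where $y_m(u_m)\to0$ and $q_m$ has a finite exponential moment under the prior. ∎

**Lemma A.3.** *For every bounded measurable $w\ge0$,*

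$$\mathcal I[w(R)RS^4]\le144\,\mathcal I[w(R)RH^2].$$

*Proof.* Take all expectations conditionally on $\mathcal G_{n-1}$. Let $A(\tau)$ be the quadratic variation of $S(\tau)$, and let $A=A(T)$. By Lemma A.2, $H(\tau)-A(\tau)$ is a martingale. By Lemma A.1,

$$\mathbb E[A-A(\tau)\mid\mathcal G_\tau]=\mathbb E[H\mid\mathcal G_\tau]-H(\tau)\le\mathbb E[H\mid\mathcal G_\tau].$$

The process $A(\tau)$ is continuous, adapted and increasing, so

$$\mathbb EA^2=2\,\mathbb E\int(A-A(\tau))\,dA(\tau)\le2\,\mathbb E[HA].$$

Cauchy–Schwarz gives $\mathbb EA^2\le4\,\mathbb EH^2$. By Itô's formula and $S(\tau)^2\le\mathbb E[S^2\mid\mathcal G_\tau]$,

$$\mathbb ES^4=6\,\mathbb E\int S(\tau)^2\,dA(\tau)\le6\,\mathbb E[S^2A].$$

Hence $\mathbb ES^4\le36\,\mathbb EA^2\le144\,\mathbb EH^2$. Multiply by the $\mathcal G_{n-1}$-measurable variable $t_nw(R)R$. Then take expectations, integrate over $\theta$, and sum over $n$. ∎

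### A.3 The information balance

From now on let

$$a=\frac{580}{d-4}\le1,\qquad w(r)=\Big(\frac r{1+r}\Big)^a.$$

We have $w'=aw/(r(1+r))$ and $rw''\ge-2w'$. Consequently,

$$0\le rw'\le w\le1,\qquad \mathcal Lw\ge(d-4)w'=\frac{580\,w}{r(1+r)}.\tag{6}$$

**Lemma A.4.** $\ \mathcal I[w(R)RS^4]\le CT$.

*Proof.* **Balance at the nodes.** The definition of $\Lambda_n$ gives

$$S_{n,t_n}=(Y_n-r_n)+\sum_{j:\pi_j=n}S_{j,0}.$$

Apply Lemma A.2 with $\theta=1$, and let $\Delta_m=S_{n,t_n}(m)-S_{n,t_n}(m-1)$. Then $\Delta_n=Y_n-r_n$, and $\Delta_m=0$ for $m\notin D_n$. If $\pi_j=n$, then $S_{j,0}=\sum_{m\in D_j}\Delta_m$.

The event $\{\pi_j=n,\ m\in D_j\}$ is $\mathcal G_{m-1}$-measurable, and $w(r_n)$ is $\mathcal G_{n-1}$-measurable. Orthogonality of martingale differences yields

$$\mathbb E[w(r_n)S_{n,t_n}^2]=\mathbb Ew(r_n)+\mathbb E\sum_{j:\pi_j=n}w(r_n)S_{j,0}^2.$$

Sum over $n\ge1$. Every edge that does not leave the root appears once on the right. Since $0\le w\le1$,

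$$\sum_{n=1}^T\mathbb E\big[w(r_n)S_{n,t_n}^2-w(r_{\pi_n})S_{n,0}^2\big]\le T.\tag{7}$$

**Dissipation along the edges.** Condition on all observations and follow a lineage from the root. By (B), given the earlier part of the lineage, the path on edge $n$ is a Brownian motion reweighted by $\Lambda_n(r_n)/\Lambda_{n,0}(r_{\pi_n})$. This Doob transform adds the drift $\nabla_x\ln\Lambda_{n,s}(|x|^2)$, which equals $2SX$ along the path. Therefore

$$dR=(d+4RS)\,ds+2\sqrt R\,d\widetilde B,\tag{8}$$

where $\widetilde B$ is a real Brownian motion under the conditional law.

The backward equation $\partial_s\Lambda+\mathcal L\Lambda=0$ shows that $v=\partial_r\ln\Lambda$ satisfies

$$\partial_sv+2rv''+(d+4rv)v'=-2(v'+v^2).$$

Hence $dS=2(H-S^2)\,ds-2\sqrt R\,H\,d\widetilde B$. By Itô's formula, $w(R)S^2$ has drift

$$J=4wRH^2+(4w-8Rw')SH-(4w-4Rw')S^3+(\mathcal Lw)S^2.$$

Its martingale part is square integrable by Lemma A.2 and (6). Thus (7) says that $\mathcal I[J]\le T$.

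**Bounding the drift from below.** The arithmetic–geometric mean inequality gives

$$4|S|H\le RH^2+\frac{4S^2}R,\qquad 4|S|^3\le\frac{RS^4}{144}+\frac{576S^2}R,$$

$$\frac{580S^2}{1+R}\le\frac{RS^4}{144}+\frac{36\cdot580^2}{R(1+R)^2}.$$

Combining these with (6), we obtain

$$J\ge w\left(3RH^2-\frac{RS^4}{144}-\frac{580S^2}{1+R}\right)\ge3wRH^2-\frac{2wRS^4}{144}-36\cdot580\,\mathcal Lw.$$

Each $B_n$ is independent of $x_{\pi_n}$ and $t_n$. Dynkin's formula under the unconditioned law therefore gives

$$\mathcal I[\mathcal Lw]=\sum_n\mathbb E[w(r_n)-w(r_{\pi_n})]\le T.$$

With Lemma A.3, we conclude that

$$T\ge\mathcal I[J]\ge\frac1{144}\,\mathcal I[wRS^4]-36\cdot580\,T.\qquad∎$$

### A.4 From information to progress

Fix $b\in[3\bar\epsilon,r_0]$. This interval is nonempty because $\epsilon\le1/3$. Define

$$p(r)=\frac{b^2}{r(b+r)^2},\qquad \psi(r)=\int_r^\infty p(v)\,dv,\qquad L=\ln(b/\bar\epsilon)\ge1.$$

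Then $r\psi''\le3p$ and $rp\le1$. Since $p(r)\ge1/(4r)$ for $r\le b$, we also have $\psi(\bar\epsilon)-\psi(r_0)\ge L/4$. Let

$$\Xi=\sum_{n=1}^T\int_0^{t_n}p(R)\,(4R|S|-d/2)^+\,ds.$$

Condition on the observations and follow the lineage of individual $n$. By (8), the drift of $\psi(R)$ is at most

$$p\,(6-d+4R|S|)\le p\,(4R|S|-d/2)^+-\frac d4\,p.$$

Its local martingale part $M$ has quadratic variation $[M]=\int4Rp^2\,ds\le4\int p\,ds$. Therefore

$$\psi(r_n)-\psi(r_0)\le\Xi+M-\frac d{16}[M].$$

The process $\exp\big(\frac d8(M-\frac d{16}[M])\big)$ is a supermartingale. So $M-\frac d{16}[M]\ge L/8$ has probability at most $e^{-dL/64}$. A union bound over the $T$ lineages gives

$$\mathbb P(T_\epsilon\le T)\le\mathbb P(\Xi\ge L/8)+Te^{-dL/64}\le8\,\mathbb E\Xi+T(\bar\epsilon/b)^{d/64}.\tag{9}$$

To bound $\mathbb E\Xi$, use $(y-d/2)^+\le8y^4/d^3$ for $y\ge0$, together with

$$r^3p(r)=b^2\Big(\frac r{b+r}\Big)^2\le b^2\Big(\frac r{b+r}\Big)^a\le b^2\max\{1,1/b\}^a\,w(r).$$

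Lemma A.4 then yields

$$\mathbb E\Xi\le\frac{CTb^2}{d^3}\max\{1,1/b\}^a.\tag{10}$$

Finally, put $\chi=\max\{1,1/\bar\epsilon\}$ and choose $b=\min\{r_0,\,3\bar\epsilon\chi^{128/d}\}$. Since $a\le584/d$, the right side of (10) is at most $CT\bar\epsilon^2\chi^{840/d}/d^3$. Moreover,

$$(\bar\epsilon/b)^{d/64}\le\epsilon^{d/64}+3^{-d/64}\chi^{-2}\le\epsilon^{d/64}+C\bar\epsilon^2/d^3.$$

Substituting into (9) proves (1). ∎

## APPENDIX B: UPPER BOUNDS

We use the usual sub-Gaussian and sub-exponential norms $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ [21].

### B.1 One stage

**Lemma B.1.** *Let $0<\gamma\le\eta$ and $M=\eta/\gamma$. Suppose that, from every $x$ with $f(x)\le3\eta$, a generation produces $x'$ with $f(x')-f(x)\le D$, where $\|D\|_{\psi_1}\le K\gamma$. Suppose also that $\mathbb ED\le-\gamma$ when $\eta/2\le f(x)\le3\eta$. Then $N=\lceil3M\rceil$ generations lead from $f\le2\eta$ to $f\le\eta$, except with probability $CMe^{-cM}$. Here $c$ and $C$ depend only on $K$.*

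*Proof.* For a small $\theta=\theta(K)>0$, the mean of $e^{\theta D/\gamma}$ is at most $2$. It is at most $e^{-\theta/2}$ when $\mathbb ED\le-\gamma$.

Let $f_j$ be the fitness after $j$ generations, and put $\Phi_j=e^{\theta f_j/\gamma}\,\mathbf 1\{f_i\le3\eta\text{ for all }i<j\}$. Then $\mathbb E\Phi_{j+1}\le e^{-\theta/2}\,\mathbb E\Phi_j+2e^{\theta M/2}$, so

$$\mathbb E\Phi_j\le e^{\theta(2M-j/2)}+Ce^{\theta M/2}.$$

By Markov's inequality, the fitness first exceeds $3\eta$ at a given generation with probability at most $Ce^{-\theta M}$. The probability that it never exceeds $3\eta$ and ends above $\eta$ is at most $e^{-\theta M}\,\mathbb E\Phi_N\le Ce^{-\theta M/2}$. Adding these bounds proves the claim. ∎

Under (3) there are at most $d$ stages, and below we always have $M\ge\sqrt d$. The total failure probability is therefore $o(1)$.

Given $x$, the winning steps $h_i$ are independent copies of a vector $h\in\{g,g'\}$. Every unit projection of $h$ is sub-Gaussian with an absolute constant. Also $|\mathbb Eh|\le1$ and $\mathbb E|h|^2\le2d$. For the average $\bar h$ and any unit vector $e$, it follows that

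$$\|e\cdot(\bar h-\mathbb Eh)\|_{\psi_2}\le\frac C{\sqrt\rho},\qquad \big\||\bar h-\mathbb Eh|^2\big\|_{\psi_1}\le\frac{Cd}\rho,\qquad \mathbb E|\bar h-\mathbb Eh|^2\le\frac{2d}\rho.\tag{11}$$

The second bound follows from the first by summing over coordinates.

### B.2 Proof of Theorem 4.2

Let $k=d/\rho\ge\sqrt d$. In stage $\eta$, choose

$$\delta=\frac{\sqrt\eta}{28\kappa k},\qquad \gamma=\frac{\delta\sqrt\eta}4,\qquad m=\lceil4\sigma^2/\gamma^2\rceil.$$

Write $G=\nabla f(x)$. Smoothness lets us take $D=\delta\,G\cdot\bar h+\kappa\delta^2|\bar h|^2$.

The remainder $Q(g)=f(x+\delta g)-f(x)-\delta\,G\cdot g$ satisfies $|\nabla Q|\le2\kappa\delta^2|g|$. The Gaussian Poincaré inequality, $\operatorname{Var}Q\le\mathbb E|\nabla Q|^2$, gives $\operatorname{Var}Q\le4\kappa^2\delta^4d$.

Up to a constant common to both mutants, the observed average of a mutant is therefore $\delta\,G\cdot g+\zeta$, where $\mathbb E|\zeta|\le2\kappa\delta^2\sqrt d+\sigma/\sqrt m$. The winner satisfies

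$$\delta\,G\cdot h\le\delta\min\{G\cdot g,\,G\cdot g'\}+|\zeta|+|\zeta'|.$$

The minimum has mean $-|G|/\sqrt\pi$. Together with (11), this gives

$$\mathbb ED\le-\frac{\delta|G|}{\sqrt\pi}+7\kappa\delta^2k+\frac{2\sigma}{\sqrt m}\le-\frac{\delta|G|}{\sqrt\pi}+2\gamma.$$

If $f(x)\ge\eta/2$, then $|G|\ge\sqrt{2\eta}$ and so $\mathbb ED\le-\gamma$. If $f(x)\le3\eta$, then $|G|^2\le4\kappa f(x)\le12\kappa\eta$, and (11) gives $\|D\|_{\psi_1}\le K(\kappa)\gamma$.

Lemma B.1 applies with $M=112\kappa k$. The stage costs $2N\rho m=O(d+d\sigma^2k^2/\eta^2)$ evaluations. Summing over the stages proves the theorem. ∎

### B.3 Proof of Corollary 4.3

The upper bound is Theorem 4.2 with $\rho=1$.

Under (3), the factor $\max\{1,\sigma/\epsilon\}^{840/d}$ is bounded, and $\epsilon^{d/64}\le e^{-d/64}\le C\epsilon^2/(\sigma^2d^3)$. Success probability $1/2$ thus requires $T\ge c\sigma^2d^3/\epsilon^2$ by (1). It also requires $T\ge\frac{d-2}2\log_2(1/\epsilon)-1$ by (2). The sphere belongs to $\mathcal F_\kappa$, so both bounds hold in the worst case over that class. ∎

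### B.4 Proof of Theorem 4.4

In stages with $\eta\ge\sigma\sqrt d$, use the parameters of Section B.2 with $\rho=\lfloor\sqrt d\rfloor$. Each such stage costs $O(d)$. In the other stages choose

$$\delta^2=\sigma/\sqrt d,\qquad m=1,\qquad \rho=\lceil C_1\sigma d/\eta\rceil,$$

where the absolute constant $C_1$ is fixed below.

Let $|x|^2\le3\eta$. The vectors $u=(g-g')/\sqrt2$ and $v=(g+g')/\sqrt2$ are independent standard Gaussians. The difference between the two evaluations is

$$\Delta=u\cdot z+\sqrt2\,\sigma Z,\qquad z=2\sqrt2\,\delta x+2\delta^2v,$$

with $Z$ an independent standard Gaussian. The winning step is $h=(v-\operatorname{sign}(\Delta)u)/\sqrt2$. Conditioning on $v$ gives

$$\mathbb Eh=-\frac1{\sqrt\pi}\,\mathbb EF(z),\qquad F(z)=\frac z{\sqrt{|z|^2+2\sigma^2}}.$$

The map $F$ is odd, so $\mathbb EF(2\delta^2v)=0$. Its Jacobian is symmetric with eigenvalues in $(0,1/\sigma]$, and they are at least $c/\sigma$ when $|z|\le9\sigma$.

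Since $\eta<\sigma\sqrt d$, we have $|2\sqrt2\,\delta x|\le5\sigma$. With probability at least $3/4$ we also have $|2\delta^2v|\le4\sigma$. Integrating the Jacobian from $2\delta^2v$ to $z$ yields, for an absolute constant $c_0\in(0,1]$,

$$x\cdot\mathbb Eh\le-c_0\,\delta|x|^2/\sigma,\qquad |\mathbb Eh|\le2\delta|x|/\sigma.\tag{12}$$

Take $D=2\delta\,x\cdot\bar h+\delta^2|\bar h|^2$, which is the exact change in fitness. For $\eta/2\le|x|^2\le3\eta$, the bounds (11) and (12) give

$$\mathbb ED\le-\frac{c_0\eta}{\sqrt d}+\frac{12\eta}d+\frac{2\eta}{C_1\sqrt d}.$$

Set $C_1=8/c_0$ and $\gamma=c_0\eta/(2\sqrt d)$. Then $\mathbb ED\le-\gamma$ for large $d$. For all $|x|^2\le3\eta$, the same bounds give

$$\|D\|_{\psi_1}\le C\left(\frac\eta{\sqrt d}+\delta\sqrt{\frac\eta\rho}+\frac{\delta^2d}\rho\right)\le C\gamma.$$

Lemma B.1 applies with $M=2\sqrt d/c_0$. The stage costs $O(\rho\sqrt d)=O(\sigma d^{3/2}/\eta)$ evaluations. Summing over the stages proves the theorem. ∎
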